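# A NEWTON-LIKE METHOD FOR MIXED VARIATIONAL INEQUALITIES: THE RELAXATION BOUND 3/2 AND THE LIMITS OF THE NORM CONDITION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sahu, Singh, Singh and Cho proved that a Newton-like method for $Fx+Gx\ni0$ in a Hilbert space converges when, among other conditions, the error $F'-A$ of the approximate derivative is smaller than the coercivity constant of $A$. We study how far this requirement can be weakened. If $G$ is the subdifferential of a convex function, we prove a semilocal theorem in which only $F'-\lambda A$ has to be small, for some $0<\lambda<3/2$. The error itself may then be an arbitrarily large multiple of the coercivity constant. The bound $3/2$ cannot be increased, whereas the corresponding range is $0<\lambda<2$ for equations and $\lambda=1$ for general maximal monotone $G$. For affine $F$ and constant $A$, our convergence factor is the best one valid in all dimensions. In that case we also prove a converse: convergence on all lines, planes and triangles forces $F'$ to lie within distance $3$ of the segment $\{\lambda A:0\le\lambda\le3/2\}$, in the operator norm determined by the symmetric part of $A$.

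2020 *Mathematics Subject Classification.* 47H05, 47J20, 49M15, 65K15.

*Key words and phrases.* Newton-like method, mixed variational inequality, semilocal convergence, cyclic monotonicity, lower bounds.

## 1. Introduction

Throughout, $\mathcal H$ is a real Hilbert space, $D_0$ is the interior of a closed convex set $D\subseteq\mathcal H$, and $B_r[x]$ is the closed ball with center $x$ and radius $r$. We write $\Phi$ for the set of continuous nondecreasing maps of $[0,\infty)$ into itself. The letter $\phi$ always denotes a proper lower semicontinuous convex function on $\mathcal H$.

**Definition 1.1.** A bounded linear operator $A$ on $\mathcal H$ is called:

(1) *coercive* if $\langle Av,v\rangle\ge c_0\|v\|^2$ for some $c_0>0$ and all $v$;

(2) *skew* if $A^*=-A$.

Given a continuously Fréchet differentiable $F:D_0\to\mathcal H$ and a maximal monotone $G:\mathcal H\to2^{\mathcal H}$, we look for $x$ with

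$$Fx+Gx\ni0.\tag{1.1}$$

Two special cases concern us.

(1) For $G=\partial\phi$, (1.1) is the *mixed variational inequality*

$$\langle Fx,y-x\rangle\ge\phi(x)-\phi(y)\quad\text{for all }y\in\mathcal H.\tag{1.2}$$

(2) If $\phi$ is the indicator function of a closed convex set $K$, then $G$ is the normal cone $N_K$, and (1.2) is the classical variational inequality on $K$.

Kantorovich-type theorems for Newton's method applied to (1.1) are given in [14, 16, 17]. Following work of Argyros and Hilout [1] on equations, Sahu, Singh, Singh and Cho [12] replaced the derivative $F'_x$ by another bounded linear operator $A(x)$.

**Algorithm 1.1.** Choose $x_0\in D_0$ and, for $n\ge0$, determine $x_{n+1}$ from

$$A(x_n)(x_{n+1}-x_n)+Fx_n+Gx_{n+1}\ni0.\tag{1.3}$$

In [12], $G$ has a strong monotonicity constant $\alpha$. Passing to $F+\alpha I$, $A+\alpha I$ and $G-\alpha I$ changes neither (1.1) nor (1.3), so we take $\alpha=0$.

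**Theorem 1.2** ([12, Theorem 2.3]). *Let $\omega,\omega_0,\omega_1\in\Phi$, $\beta,c_0>0$ and $l_0,l_1\ge0$. Suppose that, for all $x,y\in D_0$ and $v\in\mathcal H$:*

(C1) $\|Fx_0+y_0\|\le\beta$ *for some* $y_0\in Gx_0$;

(C2) $\langle A(x_0)v,v\rangle\ge c_0\|v\|^2$;

(C3) $\|A(x)-A(x_0)\|\le\omega_0(\|x-x_0\|)+l_0$;

(C4) $\|F'_x-F'_y\|\le\omega(\|x-y\|)$, *where $\omega(t\xi)\le h(t)\omega(\xi)$ for $t\in[0,1]$ and $\xi\geq0$, with $h$ continuous, positive and nondecreasing;*

(C5) $\|F'_x-A(x)\|\le\omega_1(\|x-x_0\|)+l_1$.

*Put $H=\int_0^1h(t)\,dt$ and $\eta_0=\beta/c_0$. Suppose that the equation*

$$(c_0-l_0-\omega_0(r))(r-\eta_0)=(H\omega(\eta_0)+\omega_1(r)+l_1)r$$

*has a smallest positive root $r$, that $B_r[x_0]\subseteq D_0$, and that*

$$H\omega(\eta_0)+\omega_0(r)+\omega_1(r)+l_0+l_1<c_0.$$

*Then Algorithm 1.1 converges to a solution of* (1.1) *in $B_r[x_0]$.*

However good the starting point is, this theorem needs $\|F'_x-A(x)\|<c_0$. The restriction is already present when $Fx=Mx-f$ is affine and $A$ is constant and coercive. Then (1.3) reads

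$$Ax_{n+1}+Gx_{n+1}\ni(A-M)x_n+f.\tag{1.4}$$

**Definition 1.3.** The pair $(A,M)$ is *convergent* for a class of maximal monotone operators if the sequence (1.4) converges in norm for every $G$ in the class, every $f\in\mathcal H$ and every $x_0$ in the domain of $G$.

Put $P=(A+A^*)/2$ and $\|X\|_A=\|P^{-1/2}XP^{-1/2}\|$. The classical sufficient condition for convergence is the *norm condition* $\|A-M\|_A<1$ of Pang and Chan [10] and Dafermos [5]. It is also what Theorem 1.2 gives in the inner product defined by $P$. See Tseng [15] for nonsymmetric $A$ under a cocoercivity condition, and Cibulka et al. [4] for semilocal theorems based on the regularity modulus of the linearized problem.

Our aim is to find how far one can go beyond these conditions. Write

$$P^{-1/2}AP^{-1/2}=I+S,\qquad P^{-1/2}(A-M)P^{-1/2}=R+T,\tag{1.5}$$

with $R$ self-adjoint and $S,T$ skew, and define

$$\kappa=\inf_{-1/2\le\theta<1}\frac{\|T-\theta S\|}{\sqrt{1-\theta^2}}.\tag{1.6}$$

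Theorem 2.9 gives the following conditions for $(A,M)$ to be convergent.

| Class of $G$ | Sufficient | Necessary |
|---|---|---|
| maximal monotone operators | $\lVert R\rVert^2+\lVert T\rVert^2<1$ | $\lVert R\rVert\le1$ and $\lVert T\rVert^2\le1+\lVert R\rVert^2$ |
| subdifferentials | $\lVert R\rVert^2+\kappa^2<1$ | $\lVert R\rVert\le1$ and $\kappa\le1+\frac12\lVert R\rVert$ |

If $A$ and $M$ have the same symmetric part, so that $R=0$, the two columns agree except for the case of equality. In general they agree up to an absolute constant factor.

Thus, for general monotone $G$, the norm condition can be improved only by a bounded factor. For mixed variational inequalities it can be improved by an unbounded factor, but only near the multiples $M=\lambda A$ with $0\le\lambda\le3/2$. Theorem 2.6 realizes this improvement for nonlinear $F$ and variable $A(x)$ when $0<\lambda<3/2$. Together with Theorem 2.7, it shows that the worst-case convergence factor for $M=\lambda A$, over all dimensions, all coercive $A$ and all $\phi$, is exactly

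$$\sqrt{1-\lambda}\quad(0<\lambda\le1),\qquad\sqrt{\frac{\lambda-1}{2-\lambda}}\quad(1\le\lambda<3/2).$$

For equations the factor is $|1-\lambda|$.

Nilsson, Åkerman and Giselsson [9] found that another method, Douglas–Rachford splitting, also admits more parameters for subdifferentials than for monotone operators. Several of our tools come from absolute stability theory. Lemma 2.3 is an inequality of Zames–Falb type [18], and its case $\theta\ge0$ corresponds to the weighted off-by-one inequality of [7]. The sufficient condition in the first row of the table is a form of the circle criterion. Counterexamples built from roots of unity and cyclic shifts appear in [6, 13], and [6] proves that the multiplier test is exact for scalar systems after a Kronecker lifting. To our knowledge, the bound $3/2$, the exact factors and the two-sided criterion in terms of $\kappa$ are new.

## 2. Convergence analysis

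We begin with five lemmas. The first three are used to prove convergence, and the last two to prove necessity. For $-1/2\le\theta<1$, put

$$s(\theta)=\begin{cases}\theta,&\theta\ge0;\\ |\theta|/(1+\theta),&\theta<0.\end{cases}\tag{2.1}$$

Then $0\le s(\theta)\le1$, and $s(\theta)=1$ only for $\theta=-1/2$.

**Lemma 2.1.** *Let $0\le t<\rho$, $0\le s\le\rho^2$ and $\mu=\frac{2s}{\rho(\rho-t)}$. If nonnegative numbers $V,V',\xi,\xi',u$ satisfy*

$$V'+u^2\le sV+(\rho-t)\xi u,\qquad\xi'\le u+t\xi,$$

*then $\xi'^2+\mu V'\le\rho^2(\xi^2+\mu V)$.*

*Proof.* Put $k=\frac{\rho-t}{2\rho}\in(0,1)$ and $w=u-(\rho-t)\xi$. Then $V'\le sV-uw$ and

$$k\xi'^2\le k(w+\rho\xi)^2\le w^2+(\rho-t)\xi w+k\rho^2\xi^2=uw+k\rho^2\xi^2.$$

Add these inequalities, divide by $k$, and use $\mu=s/(k\rho^2)\le1/k$. □

**Lemma 2.2** (see [12, Lemma 2.2]). *If $A$ is coercive and $G$ is maximal monotone, then $Az+Gz\ni f$ has exactly one solution for each $f\in\mathcal H$.*

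**Lemma 2.3.** *Let $-1/2\le\theta<1$, $y_n\in\partial\phi(x_n)$ and $y^*\in\partial\phi(x^*)$. If $\theta\ge0$, put*

$$z_n=x_n-x^*,\qquad w_n=y_n-y^*,\qquad V_n=\phi(x_n)-\phi(x^*)-\langle y^*,z_n\rangle.$$

*If $\theta<0$, put*

$$z_n=x_{n+1}-x_n,\qquad w_n=y_{n+1}-y_n,\qquad V_n=(1+\theta)\big(\phi(x_n)-\phi(x_{n+1})+\langle y_{n+1},z_n\rangle\big).$$

*In both cases, whenever the terms are defined, $0\le V_n\le\langle w_n,z_n\rangle$ and*

$$\langle w_{n+1},z_{n+1}-\theta z_n\rangle\ge V_{n+1}-s(\theta)V_n.\tag{2.2}$$

*Proof.* The bounds on $V_n$ follow from the subgradient inequality.

Let $\theta\ge0$ and $\psi(x)=\phi(x)-\phi(x^*)-\langle y^*,x-x^*\rangle$. Since $w_{n+1}\in\partial\psi(x_{n+1})$ and $\psi(x^*)=0$, the left side of (2.2) is at least

$$\psi(x_{n+1})-\psi(\theta x_n+(1-\theta)x^*)\ge V_{n+1}-\theta V_n.$$

Let $\theta<0$ and $\Delta_{i,j}=\phi(x_i)-\phi(x_j)-\langle y_j,x_i-x_j\rangle\ge0$. Expanding the right sides verifies the identities

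$$\begin{aligned}\langle w_{n+1},z_{n+1}\rangle&=\Delta_{n+1,n+2}+\Delta_{n+2,n+1},\\ \langle w_{n+1},z_n\rangle&=\Delta_{n,n+2}-\Delta_{n,n+1}-\Delta_{n+1,n+2};\end{aligned}$$

the second is the three-point identity of [3]. Hence the left side of (2.2) is at least

$$(1+\theta)\Delta_{n+1,n+2}-|\theta|\Delta_{n,n+1}=V_{n+1}-s(\theta)V_n.\qquad\square$$

The next lemma is a variant of the distance formula of Magajna [8] and Bhatia and Šemrl [2].

**Lemma 2.4.** *Let $S,T$ be skew, $J$ a compact interval, and $k:J\to[0,\infty)$ continuous and concave. Suppose that for each orthonormal pair $u,v$ there is $\theta\in J$ with*

$$\langle(T-\theta S)u,v\rangle\le k(\theta).$$

*Then $\|T-\theta S\|\le k(\theta)$ for some $\theta\in J$.*

*Proof.* Fix a unit vector $u$. Since $Su,Tu\perp u$ and $k\ge0$, the hypothesis extends to every $v$ with $\|v\|\le1$. The function $\langle(T-\theta S)u,v\rangle-k(\theta)$ is convex in $\theta$ and affine in $v$. Apply the minimax theorem with $v$ in the unit ball of $\operatorname{span}\{Su,Tu\}$. It shows that the compact interval

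$$J_u=\{\theta\in J:\|(T-\theta S)u\|\le k(\theta)\|u\|\}$$

is nonempty. By homogeneity this holds for all $u\in\mathcal H$.

It suffices to prove that any two of these intervals meet. Suppose instead that $\max J_u<\theta_0<\min J_{u'}$. The quadratic form

$$w\mapsto\|(T-\theta_0S)w\|^2-k(\theta_0)^2\|w\|^2$$

is positive at $u$ and $u'$. After replacing $u'$ by $-u'$ if necessary, its polar form is nonnegative at $(u,u')$. The quadratic form is then positive at $u_t=(1-t)u+tu'$ for all $t\in[0,1]$, so $\theta_0\notin J_{u_t}$.

Consider the set of $t$ for which $J_{u_t}$ meets $(-\infty,\theta_0]$, and the set of $t$ for which it meets $[\theta_0,\infty)$. Both are closed, by compactness of $J$. They are nonempty, disjoint and cover $[0,1]$, which is impossible. □

**Lemma 2.5.** *Let $A=I+S$ and $A-M=R+T$, with $R$ self-adjoint and $S,T$ skew. Suppose that $(A,M)$ is convergent for the normal cones of all lines, planes and triangles. Then $\|R\|\le1$. Moreover, with $L=1+\frac12\|R\|$, every orthonormal pair $u,v$ satisfies*

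$$\langle Tu,v\rangle\le\max_{-1/2\le\theta\le1}\Big(\theta\langle Su,v\rangle+L\sqrt{1-\theta^2}\Big).\tag{2.3}$$

*Proof.* On the line spanned by a unit vector $u$, with $f=0$, the iteration is $x_{n+1}=\langle Ru,u\rangle x_n$. Hence $\|R\|\le1$.

Put $\sigma=\langle Su,v\rangle$ and $t=\langle Tu,v\rangle$. Identify the plane $\Pi=\operatorname{span}\{u,v\}$ with $\mathbb C$ so that $u=1$ and $v=i$. The compressions of $A$ and $A-M$ to $\Pi$ are

$$A_\Pi z=(1+i\sigma)z,\qquad E_\Pi z=(a+it)z+b\bar z,$$

where $a\in\mathbb R$, $b\in\mathbb C$ and $|a|+|b|\le\|R\|$. For $G=N_\Pi$ and $f=0$, the iteration matrix is $A_\Pi^{-1}E_\Pi$. Its determinant is at most $1$, so

$$a^2+t^2-|b|^2\le1+\sigma^2.\tag{2.4}$$

If $\sigma\ge-L/\sqrt3$, the maximum in (2.3) is $\sqrt{L^2+\sigma^2}$. Then (2.3) follows from (2.4), because $1+\|R\|^2\le L^2$.

Now let $p=-\sigma>L/\sqrt3$ and suppose that (2.3) fails. Taking $\theta=-1/2$ gives $2t-p>\sqrt3L$. We claim that

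$$2t-p>\sqrt3,\qquad\sqrt3\,t>2+a+|b|,\qquad t+p>\sqrt3(1+a).\tag{2.5}$$

The first inequality is clear. The second follows from $\sqrt3\,t>2L=2+\|R\|$. We also have $t+p>\sqrt3L$, which gives the third if $a\le\|R\|/2$. If $a>\|R\|/2$, then $|b|<a$, and (2.4) yields $t-p\le1/(t+p)<1/\sqrt3$. In that case

$$t+p=2(2t-p)-3(t-p)>\sqrt3(2L-1)\ge\sqrt3(1+a).$$

This proves (2.5).

We use (2.5) to construct a cycle. Let $\zeta=e^{2\pi i/3}$. Rotating the basis of $\Pi$ preserves $\sigma,t,a,|b|$ and lets us assume $b\zeta=-|b|$. Put $x_k=\zeta^k$. Then $E_\Pi x_{k-1}-A_\Pi x_k=\Gamma x_k$, where

$$\Gamma z=\gamma z-|b|\bar z,\qquad\gamma=\frac{\sqrt3\,t-a-2}{2}+i\,\frac{2p-t-\sqrt3\,a}{2}.$$

Give the arc from $x_k$ to $x_j$ the weight $\langle\Gamma x_k,x_j-x_k\rangle$. The edges of the triangle are $\pm i\sqrt3\,\zeta^k$, so the three cycles of length two have weights

$$-3\big(\operatorname{Re}\gamma+|b|\operatorname{Re}\zeta^{2k}\big)\le-\tfrac32\big(\sqrt3\,t-2-a-|b|\big).$$

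The two cycles of length three have weights $3\operatorname{Re}[\gamma(\zeta^{\mp1}-1)]$, that is,

$$-\tfrac{3\sqrt3}{2}\big(2t-p-\sqrt3\big)\quad\text{and}\quad-\tfrac{3\sqrt3}{2}\big(t+p-\sqrt3(1+a)\big).$$

All five weights are negative by (2.5). As in Rockafellar's construction [11], let $\pi_j$ be the largest weight of a path from $x_0$ to $x_j$, the empty path being allowed. Then

$$\langle\Gamma x_k,x_j-x_k\rangle\le\pi_j-\pi_k.$$

The three vertices are affinely independent, so there is $f\in\Pi$ with $\langle f,x_j-x_k\rangle=\pi_k-\pi_j$ for all $j,k$. Thus $\langle\Gamma x_k+f,x_j-x_k\rangle\le0$. For the triangle $K=\operatorname{conv}\{x_0,x_1,x_2\}$, this says that

$$(A-M)x_{k-1}+f-Ax_k\in N_K(x_k).$$

So (1.4) has an orbit of period three, a contradiction. □

We can now state the semilocal theorem. None of its constants involves $\|A(x_0)\|$.

**Theorem 2.6.** *Let $G=\partial\phi$, $0<\lambda<3/2$ and $\theta=1-\lambda$. Assume* (C1)–(C4) *and, in place of* (C5),

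(C5$_\lambda$) $\|F'_x-\lambda A(x)\|\le\omega_1(\|x-x_0\|)+l_1$ *for all* $x\in D_0$.

*Let $B_r[x_0]\subseteq D_0$, and put*

$$a=\omega_0(r)+l_0,\qquad b=H\omega(r)+\omega_1(r)+l_1,\qquad c=c_0-a.$$

*Suppose that $c>0$ and that, with $\eta=\beta/c$, some $\rho\in(0,1)$ satisfies*

$$\rho\ge\max\Big\{\sqrt{s(\theta)},\ |\theta|+\frac{b+2a\max\{-\theta,0\}}{c}\Big\},\qquad\frac{2\eta}{1-\rho}\le r.\tag{2.6}$$

*Then:*

(1) *Problem* (1.2) *has exactly one solution $x^*$ in $B_r[x_0]$.*

(2) *The iterates* (1.3) *are well defined, lie in $B_r[x_0]$, and satisfy*

$$\|x_n-x^*\|\le\frac{\sqrt2\,\eta}{1-\rho}\,\rho^n.\tag{2.7}$$

*Proof.* (1) Put $r_0=\eta/(1-\rho)\le r/2$. For $x\in B_r[x_0]$ we have $\langle A(x)v,v\rangle\ge c\|v\|^2$. Since $\lambda\ge1-|\theta|$, it follows that

$$\langle F'_xv,v\rangle\ge(\lambda c-b)\|v\|^2\ge c(1-\rho)\|v\|^2.\tag{2.8}$$

Thus $F$ is strongly monotone on the ball, which gives uniqueness. It is also Lipschitz there, by (C4).

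Let $\psi$ be the sum of $\phi$ and the indicator function of the ball. For small $t>0$, the map $x\mapsto(I+t\partial\psi)^{-1}(x-tFx)$ is a contraction of the ball into itself. Its fixed point $x^*$ satisfies (1.2) for all $y$ in the ball. Taking $y=x_0$ and using $y_0\in\partial\phi(x_0)$, (C1) and (2.8), we obtain

$$0\le\langle y_0+Fx^*,x_0-x^*\rangle\le c(1-\rho)\|x_0-x^*\|\big(r_0-\|x_0-x^*\|\big).\tag{2.9}$$

Hence $\|x_0-x^*\|\le r_0<r$. So $x^*$ is a local minimizer of the convex function $\phi+\langle Fx^*,\cdot\rangle$. It is therefore a global minimizer, and it solves (1.2).

(2) Write $A_n=A(x_n)$. By Lemma 2.2, $x_{n+1}$ is defined whenever $x_n\in B_r[x_0]$, and then

$$y_{n+1}:=-A_n(x_{n+1}-x_n)-Fx_n\in\partial\phi(x_{n+1}).$$

Put $y^*=-Fx^*$, and let $z_n,w_n,V_n$ be as in Lemma 2.3. Note that $\rho>|\theta|$. Let $\mu$ be as in Lemma 2.1 with $t=|\theta|$ and $s=s(\theta)$, and put

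$$u_n=z_{n+1}-\theta z_n,\qquad\mathcal E_n=\|z_n\|^2+\mu V_n/c.$$

By (C4) and (C5$_\lambda$), any $x,y\in B_r[x_0]$ with $\|y-x\|\le r$ satisfy

$$\|Fy-Fx-\lambda A(x)(y-x)\|\le b\|y-x\|.\tag{2.10}$$

*Case $\theta\ge0$.* Suppose that $x_n\in B_r[x_0]$ and $\|z_n\|\le r$. We have

$$w_{n+1}=-A_nu_n-(Fx_n-Fx^*-\lambda A_nz_n).$$

Take the inner product with $u_n$. By (2.2), (2.6) and (2.10),

$$V_{n+1}+c\|u_n\|^2\le s(\theta)V_n+c(\rho-|\theta|)\|z_n\|\|u_n\|.\tag{2.11}$$

Since $\|z_{n+1}\|\le\|u_n\|+|\theta|\|z_n\|$, Lemma 2.1 gives $\mathcal E_{n+1}\le\rho^2\mathcal E_n$.

The inequality $\theta\le\rho^2$ is equivalent to $\mu(1-\rho)\le2$. So $V_0\le\langle w_0,z_0\rangle$ and (2.9) give

$$\mathcal E_0\le\|z_0\|^2+2\|z_0\|(r_0-\|z_0\|)\le r_0^2.$$

By induction, $\mathcal E_n\le r_0^2\rho^{2n}$ and $\|x_n-x_0\|\le2r_0\le r$ for all $n$. This proves (2.7).

*Case $\theta<0$.* Suppose that $x_n,x_{n+1}\in B_r[x_0]$ and $\|z_n\|\le r$. Now

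$$w_{n+1}=-A_{n+1}u_n-\theta(A_{n+1}-A_n)z_n-(Fx_{n+1}-Fx_n-\lambda A_nz_n),$$

and $\|A_{n+1}-A_n\|\le2a$. Hence (2.11) holds again, and $\mathcal E_{n+1}\le\rho^2\mathcal E_n$.

For the first step,

$$0\le V_0\le\langle y_1-y_0,z_0\rangle\le c\|z_0\|(\eta-\|z_0\|),$$

so $\|z_0\|\le\eta$ and $V_0\le c\eta^2/4$. Also $\rho^2\ge s(\theta)\ge4\theta^2$, so $\rho-|\theta|\ge\rho/2$ and $\mu\le4$. Thus $\mathcal E_0\le2\eta^2$.

By induction, $\mathcal E_n\le2\eta^2\rho^{2n}$ and $\|x_{n+1}-x_0\|\le\sqrt2\,r_0\le r$ for all $n$. Therefore $\{x_n\}$ converges to some $\bar x$ in the ball, with $\|x_n-\bar x\|\le\sqrt2\,r_0\rho^n$. The operators $A_n$ are uniformly bounded, so $y_n\to-F\bar x$. As the graph of $\partial\phi$ is closed, $\bar x$ solves (1.2), and $\bar x=x^*$. □

The next theorem shows that the term $\sqrt{s(\theta)}$, the bound $3/2$ and the assumption $G=\partial\phi$ are all needed.

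**Theorem 2.7.** *Let $\lambda>0$ and $\theta=1-\lambda$. Each of the following occurs with $Fx=\lambda Ax$ for a suitable constant coercive matrix $A$.*

(1) *If $\lambda\le3/2$ and $0<\rho<\sqrt{s(\theta)}$, then for some finite convex function $\phi$ on some $\mathbb R^m$, the solution of* (1.2) *is $0$ and an orbit of* (1.3) *satisfies $\|x_n\|=\rho^n$ for all $n$.*

(2) *If $\lambda>3/2$, then* (1.3) *has an orbit of period three for the variational inequality on the standard simplex of $\mathbb R^3$.*

(3) *If $\lambda\ne1$, then for some linear monotone $G$ on $\mathbb R^2$, every orbit with $x_0\ne0$ is unbounded.*

*Proof.* (1) Put $q=\rho^2<1$. We first choose numbers $\sigma_k$, with $\sigma_k=0$ for $k\notin\{1,2,3\}$, and $d_1,d_2>0$ such that

$$P_k=\sigma_k-\theta\sigma_{k+1}/q,\qquad Q_k=\theta\sigma_{k-1}-\sigma_k$$

satisfy

$$P_0=d_1+d_2,\qquad\sup_{k\ge1}P_k<d_1,\qquad\sup_{k\ge1}(Q_k-q^kd_1)<d_2.\tag{2.12}$$

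If $\theta>0$, take $(\sigma_1,\sigma_2,\sigma_3)=(-1,0,0)$. Then $P_0=\theta/q>1$, while $P_k\le0$ and $Q_k\le1$ for $k\ge1$. Choose any $d_2\in(1,P_0)$ and $d_1=P_0-d_2$.

If $\theta=-\tau<0$, take $(\sigma_1,\sigma_2,\sigma_3)=(1,-q,\tau q)$. Then

$$(P_0,P_1,P_2,P_3)=(\tau/q,\ 1-\tau,\ \tau^2-q,\ \tau q),\qquad(Q_1,Q_2,Q_3,Q_4)=(-1,\ q-\tau,\ 0,\ -\tau^2q),$$

and the later terms vanish. Since $\tau\le1/2$ and $q<\tau/(1-\tau)$, we have $P_k\le1-\tau<P_0$ for $k\ge1$. Choose $d_1\in(1-\tau,P_0)$ and $d_2=P_0-d_1$. Among the $Q_k$, only $Q_2$ can be positive, and

$$Q_2<\tau q=q^2(d_1+d_2)<q^2d_1+d_2.$$

So (2.12) holds in both cases.

Let $U$ be the cyclic shift on $\mathbb R^m$, $m\ge8$, and let $e$ be a standard basis vector. For $n\in\mathbb Z$, put

$$S=\sum_{k=1}^3\sigma_k\rho^{-k}(U^{-k}-U^k),\quad A=\tfrac1mI+S,\quad x_n=\rho^nU^ne,\quad y_n=-A(x_n-\theta x_{n-1}).$$

The matrix $S$ is skew and commutes with $U$. We have $-\langle Sx_0,x_k\rangle=\sigma_k$ for $0\le k\le m-4$. For larger $k$ this quantity is $O(\rho^k)$, with a constant independent of $m$. Consequently, as $m\to\infty$,

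$$\langle y_0,x_k\rangle\to P_k\quad(k\ge0),\qquad\langle y_k,x_0\rangle\to Q_k\quad(k\ge1),$$

uniformly in $k$. By (2.12), we can fix $m$ so large that $d=\langle y_0,x_0\rangle-d_1$ is positive and

$$\langle y_0,x_k\rangle\le d_1,\qquad\langle y_k,x_0\rangle\le q^kd_1+d\qquad(k\ge1).$$

Since $\langle y_{i+1},x_{j+1}\rangle=q\langle y_i,x_j\rangle$, it follows that

$$\langle y_i,x_j\rangle\le q^id_1+q^jd\qquad(i,j\ge0),\tag{2.13}$$

with equality for $i=j$. Define

$$\phi(x)=\sup_{i\ge0}\big(\langle y_i,x\rangle-q^id_1\big).$$

As $y_i\to0$ and $q^i\to0$, this convex function is finite and nonnegative, and $\phi(0)=0$. Hence $0$ is the solution of (1.2). By (2.13), the supremum defining $\phi(x_j)$ is attained at $i=j$, so $y_j\in\partial\phi(x_j)$. For $j=n+1$ this is exactly (1.3).

(2) Put $\tau=\lambda-1>1/2$. With indices taken modulo $3$, let $A=I+\sigma C$, where $Ce_k=e_{k-1}-e_{k+1}$. The vertex $e_k$ follows $e_{k-1}$ in (1.3) if the $k$th coordinate of

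$$A(e_k+\tau e_{k-1})=(\tau+\sigma)e_{k-1}+(1-\sigma\tau)e_k+\sigma(\tau-1)e_{k+1}$$

is minimal. This holds when $\sigma\ge\max\{1,1/(2\tau-1)\}$.

(3) On $\mathbb R^2=\mathbb C$, take $Az=(1+i\sigma)z$ and $Gz=-i\sigma z$. Then $x_{n+1}=\theta(1+i\sigma)x_n$, and it suffices to choose $\sigma>1/|\theta|$. □

**Remark 2.8.** Theorems 2.6 and 2.7 compare with Theorem 1.2 as follows.

(1) For $\lambda=1$, the first part of (2.6) can be met exactly when condition (2.8) of [12] holds. We have not optimized the radius. For $\lambda\ne1$, the ratio $\|F'_x-A(x)\|/c_0$ can be arbitrarily large, since the skew part of $A(x_0)$ is unrestricted.

(2) For affine $F$ and constant $A$, Theorem 2.6 gives the factor $\max\{\sqrt{s(\theta)},\,|\theta|+l_1/c_0\}$ whenever this is less than $1$. No smaller factor is valid in all dimensions. The first term is forced by Theorem 2.7(1). The second is attained on $\mathbb R$ with $\phi=0$, $A=c_0$ and $Fx=(\lambda c_0\mp l_1)x$, for the appropriate sign.

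We now turn to arbitrary pairs $(A,M)$.

**Theorem 2.9.** *Let $A$ be coercive and $M$ bounded and linear. Define $S,R,T,\kappa$ by* (1.5) *and* (1.6).

(1) *If $\|R\|^2+\kappa^2<1$, then $(A,M)$ is convergent for all subdifferentials.*

(2) *If $(A,M)$ is convergent for the normal cones of all lines, planes and triangles, then $\|R\|\le1$ and $\kappa\le1+\frac12\|R\|$. Moreover,*

$$\min_{0\le\lambda\le3/2}\|M-\lambda A\|_A\le1+\tfrac{\sqrt{13}}2<3.$$

(3) *If $\|R\|^2+\|T\|^2<1$, then $(A,M)$ is convergent for all maximal monotone operators. Conversely, convergence for this class implies $\|R\|\le1$ and $\|T\|^2\le1+\|R\|^2$, and hence $\|A-M\|_A\le1+\sqrt2$.*

*Proof.* The change of variable $x\mapsto P^{1/2}x$ replaces $G$ by $P^{-1/2}GP^{-1/2}$ and preserves each of the classes considered. So we may assume $P=I$.

(1) Since $\|R\|<1$, the operator $M$ is coercive. By Lemma 2.2 there is $x^*$ with $y^*=f-Mx^*\in Gx^*$. Choose $\theta\in[-1/2,1)$ with

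$$\varepsilon:=(1-\theta^2)(1-\|R\|^2)-\|T-\theta S\|^2>0,$$

and put $N=R+T-\theta S$. Take any $y_0\in Gx_0$, let $y_{n+1}=(A-M)x_n+f-Ax_{n+1}$, and use the notation of Lemma 2.3. For either sign of $\theta$,

$$w_{n+1}=-S(z_{n+1}-\theta z_n)-(z_{n+1}-Nz_n).$$

Put $\mathcal Q(z,z')=\langle z'-Nz,z'-\theta z\rangle$. Since $S$ is skew and $s(\theta)\le1$, inequality (2.2) gives

$$\mathcal Q(z_n,z_{n+1})\le V_n-V_{n+1}.$$

Fix $m$. Let $\tilde z_n=0$ for $n<0$, $\tilde z_n=z_n$ for $0\le n\le m$, and $\tilde z_n=\theta^{n-m}z_m$ for $n>m$. This sequence is square summable, and

$$\sum_{n\in\mathbb Z}\mathcal Q(\tilde z_n,\tilde z_{n+1})\le\|z_0\|^2+V_0.\tag{2.14}$$

Let $v$ be a unit vector in the complexification of $\mathcal H$, and write $\langle Nv,v\rangle=\xi+i\chi$. Then $|\xi|\le\|R\|$ and $|\chi|\le\|T-\theta S\|$. For real $t$,

$$\operatorname{Re}\big\langle(e^{it}-N)v,(e^{it}-\theta)v\big\rangle\ge1+\theta\xi-\sqrt{(\xi+\theta)^2+\chi^2}\ge\frac\varepsilon4.$$

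The last step uses $0<1+\theta\xi<2$ and

$$(1+\theta\xi)^2-(\xi+\theta)^2-\chi^2=(1-\theta^2)(1-\xi^2)-\chi^2\ge\varepsilon.$$

By Parseval's identity, the left side of (2.14) is at least $\frac\varepsilon4\sum_{n=0}^m\|z_n\|^2$. Since $m$ is arbitrary, $z_n\to0$.

If $\theta\ge0$, this says that $x_n\to x^*$. If $\theta<0$, then

$$y_{n+1}-y^*=-M(x_{n+1}-x^*)-(A-M)z_n,$$

and monotonicity gives $(1-\|R\|)\|x_{n+1}-x^*\|\le\|A-M\|\|z_n\|\to0$.

(2) By Lemmas 2.5 and 2.4, we have $\|R\|\le1$, and some $\theta\in[-1/2,1]$ satisfies

$$\|T-\theta S\|\le\big(1+\tfrac12\|R\|\big)\sqrt{1-\theta^2}.$$

This bounds $\kappa$ if $\theta<1$. If $\theta=1$, then $T=S$, and letting the parameter in (1.6) tend to $1$ gives $\kappa=0$. Finally, for $\lambda=1-\theta$,

$$\|M-\lambda A\|=\|\theta I-R-(T-\theta S)\|\le|\theta|+1+\tfrac32\sqrt{1-\theta^2}\le1+\tfrac{\sqrt{13}}2.$$

(3) For $\theta=0$, inequality (2.2) holds with $V_n=0$ for every monotone $G$. So the proof of (1) gives the sufficiency.

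For the converse, lines give $\|R\|\le1$ as before. In the notation of Lemma 2.5, take the maximal monotone operator $G=N_\Pi-S$ and $f=0$. The iteration is then $x_{n+1}=E_\Pi x_n$, so $a^2+t^2-|b|^2\le1$. Taking the supremum over orthonormal pairs gives $\|T\|^2\le1+\|R\|^2$. □

**Corollary 2.10.** *Let $\lambda>0$. The pair $(A,\lambda A)$ is convergent, for every coercive $A$ on every real Hilbert space,*

(1) *for $G=0$ if and only if $\lambda<2$;*

(2) *for all subdifferentials if and only if $\lambda\le3/2$;*

(3) *for all maximal monotone operators if and only if $\lambda=1$.*

*Proof.* For $G=0$, each step multiplies the error by $\theta=1-\lambda$, which gives (1). In general $R=\theta I$ and $T=\theta S$, so $\kappa=0$ if $\lambda\le3/2$. Sufficiency in (2) and (3) now follows from Theorem 2.9, and necessity from Theorem 2.7. □

**Remark 2.11.** In each counterexample used for Theorem 2.7(2), Theorem 2.7(3) and Theorem 2.9, we may multiply $x_0$, $f$ and the convex set by a small positive number. This leaves $A$ and $M$ unchanged and makes $\beta$ in (C1) arbitrarily small. Hence the necessary conditions limit every semilocal theorem for Algorithm 1.1 that covers the whole class of $G$ concerned and assumes only properties of $F'$ and $A$ and smallness of $\beta$.

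## 3. Numerical examples

We close with three examples, all computed exactly.

**Example 3.1.** Let $K$ be the standard simplex of $\mathbb R^3$, $G=N_K$, and

$$Fx=Mx,\qquad M=\begin{pmatrix}1&10&-10\\-10&1&10\\10&-10&1\end{pmatrix},\qquad A=\frac1\lambda M.$$

The solution is $x^*=(\frac13,\frac13,\frac13)$. Multiplying (1.3) by $\lambda$ gives the iteration in the proof of Theorem 2.7(2), with $\sigma=10$.

For $0<\lambda\le3/2$ and $x_n\in K$, the point $x^*+(1-\lambda)(x_n-x^*)$ lies in $K$ and solves (1.3). For $\lambda\ge31/20$, the iterates starting at a vertex cycle through the vertices. Table 1 shows both behaviors. Without the constraint, both values of $\lambda$ in the table would give convergence.

| $n$ | $x_n$ for $\lambda=3/2$ | $x_n$ for $\lambda=8/5$ |
|---|---|---|
| 0 | $(1,0,0)$ | $(1,0,0)$ |
| 1 | $(0,\frac12,\frac12)$ | $(0,1,0)$ |
| 2 | $(\frac12,\frac14,\frac14)$ | $(0,0,1)$ |
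| 3 | $(\frac14,\frac38,\frac38)$ | $(1,0,0)$ |
| 4 | $(\frac38,\frac5{16},\frac5{16})$ | $(0,1,0)$ |

Table 1. The iterates at and beyond the bound $3/2$

**Example 3.2.** On $\mathbb R^4=\mathbb C^2$, let $A=(1+1000i)I$ and

$$M_1=\operatorname{diag}(1+998i,\ 1+1002i),\qquad M_2=(1+500i)I.$$

In both cases $R=0$. For $M_1$ we have $\|T-\theta S\|=2+1000|\theta|$, so $\kappa=2$. By Theorem 2.9(2), the method fails on some variational inequality, although the relative error $\|A^{-1}(A-M_1)\|$ is below $0.002$.

For $M_2$ we have $T=S/2$, so $\kappa=0$. The method converges on every mixed variational inequality, although $\|A-M_2\|$ is $500$ times the coercivity constant.

**Example 3.3.** Let $\mathcal H=D=\mathbb R^2$ and $f\in\mathbb R^2$. For $x=(\xi_1,\xi_2)$, put

$$\phi(x)=|\xi_1|+|\xi_2|,\qquad A=\begin{pmatrix}1&-1000\\1000&1\end{pmatrix},\qquad Fx=\tfrac54Ax+\tfrac1{10}(\sin\xi_1,\sin\xi_2)-f.$$

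Here $c_0=1$ and $\|F'_x-A\|>249$ for every $x$. So neither Theorem 1.2 nor the norm condition applies at any starting point.

Conditions (C3), (C4) and (C5$_\lambda$) hold with

$$\lambda=\tfrac54,\qquad\omega\equiv\tfrac15,\qquad h\equiv1,\qquad\omega_0=\omega_1=0,\qquad l_0=0,\qquad l_1=\tfrac1{10}.$$

Then $s(\theta)=\frac13$ and $|\theta|+b/c=\frac{11}{20}<3^{-1/2}$, and $r$ may be taken arbitrarily large. By Theorem 2.6, Algorithm 1.1 converges from every $x_0$, and (2.7) holds with $\rho=3^{-1/2}$.
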